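# A HIDDEN DISCOUNT FACTOR: PROVING CONVERGENCE OF SPIM VIA BERNOULLI'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schrödinger Potential Iteration Matching (SPIM) computes a generalized Schrödinger bridge by alternating two stochastic control problems. Its geometric convergence was established with Birkhoff's theorem on Hilbert's projective metric. We give a self-contained proof whose one estimate on the kernel is a single line ending in Bernoulli's inequality. The idea is to shift each boundary value by a fixed *fraction* of a log-partition function. The shift is constant in space, so it does not affect the algorithm. The shifted update is monotone and discounts constants, so it is a contraction in the supremum norm. The proof uses no projective metric, oscillation seminorm, differentiation, or total-variation estimate. Under the original assumptions it gives every conclusion of the original theorem: uniform geometric convergence of the anchored values, independence of initialization, both endpoint constraints, and unique optimality of the limit.

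## 1 INTRODUCTION

A Schrödinger bridge (SB) is the path law closest to a reference process among those with two prescribed endpoint distributions. Anonymous (2026) introduced SPIM, which computes it by solving stochastic optimal control (SOC) problems forward and backward in turn. The main result of that paper, its Theorem 3.2, says that exact SPIM converges geometrically to the optimal bridge.

The obstacle to a direct proof is that adding a constant to a terminal cost adds the same constant to the value. The update therefore cannot contract in the supremum norm. Existing contraction proofs respond by changing the distance to one that ignores constants. Since constants are irrelevant to the algorithm, one can ask instead: can they be chosen so that the update contracts in the supremum norm itself?

They can. Let $K$ have a kernel with values in $[\underline k,\overline k]\subset(0,\infty)$, and put $\varepsilon=\underline k/\overline k$. We show that

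$$
g\ \longmapsto\ -\log Ke^{-g}+\varepsilon\log\int e^{-g}
$$

is monotone. Shifting its input by a constant $a$ shifts its output by only $(1-\varepsilon)a$. It therefore contracts for the same reason that a discounted Bellman operator does.

This note makes two contributions:

- We find a normalization that makes each SPIM half-step a supremum-norm contraction (Lemma 3.2).
- We deduce the full convergence theorem (Theorem 3.3). Beyond basic measure theory, we use only Bernoulli's inequality, Banach's fixed-point theorem, and the positivity of relative entropy between distinct probability laws. Existence of the bridge and its potentials is part of the conclusion.

## 2 Background and Related Work

We recall the bridge problem and the SOC value functions, and then discuss earlier proofs. The hypotheses are those of Anonymous (2026), collected as Assumption 1 in Appendix A.

Throughout, $\mathcal C$ is the Banach space of continuous real functions on the compact state space $\mathcal X$, and $\|\cdot\|$ is the supremum norm. We write $f\equiv g$ when $f-g$ is constant.

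### 2.1 Generalized Schrödinger Bridge Problem

Let $\mathsf R$ be the reference path law on $[0,T]$, and let $C=\int_0^Tc_t(X_t)\,dt$ be the accumulated running cost. Given probability laws $\mu_0,\mu_1$, the problem is to minimize

$$
J(\mathsf P)=\mathrm{KL}(\mathsf P\|\mathsf R)+\mathbb E_{\mathsf P}C
\qquad\text{subject to}\qquad \mathsf P_0=\mu_0,\quad \mathsf P_T=\mu_1. \tag{1}
$$

Put $\alpha_0=d\mu_0/d\mathsf R_0$ and $\alpha_1=d\mu_1/d\mathsf R_T$. The algorithm is given relative endpoint energies $\widetilde E_i\equiv-\log\alpha_i$, which lie in $\mathcal C$. The two propagation operators are

$$
K^{\rightarrow}f(x)=\mathbb E_{\mathsf R}[e^{-C}f(X_T)\mid X_0=x],\qquad
K^{\leftarrow}f(y)=\mathbb E_{\mathsf R}[e^{-C}f(X_0)\mid X_T=y]. \tag{2}
$$

By assumption, for $d\in\{\rightarrow,\leftarrow\}$ the operator $K^d$ has a continuous kernel with values in $[\underline k_d,\overline k_d]\subset(0,\infty)$. Enlarging $\overline k_d$ if necessary, we set

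$$
\varepsilon_d=\underline k_d/\overline k_d\in(0,1).
$$

### 2.2 Stochastic Optimal Control Problem

Under Assumption 1, the forward SOC problem with terminal cost $g$ has value

$$
V_g^{\rightarrow}(t,x)=-\log\mathbb E_{\mathsf R^{t,x}}\exp\Big(-\int_t^Tc_s(X_s)\,ds-g(X_T)\Big), \tag{3}
$$

where $\mathsf R^{t,x}$ is the reference started from $X_t=x$. The reverse value $V_g^{\leftarrow}$ is given by the same formula for the time-reversed reference and running cost. In both directions $V_g^d$ is monotone in $g$, and for every constant $a$,

$$
V^d_{g+a}=V^d_g+a,\qquad V^d_g(0,\cdot)=-\log K^de^{-g},\qquad V^d_g(T,\cdot)=g. \tag{4}
$$

We use the following observation of Blackwell (1965) twice. Suppose a map $M$ between spaces of bounded functions is monotone and satisfies $M(g+a)=Mg+\beta a$ for all constants $a$. Then

$$
\|Mg-Mh\|\le\beta\,\|g-h\|. \tag{5}
$$

To prove this, apply $M$ to $g\le h+\|g-h\|$, and then exchange $g$ and $h$.

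### 2.3 Related Work

**Hilbert-metric proofs.** At the endpoints, exact SPIM is the scaling iteration of Sinkhorn (1964). Franklin & Lorenz (1989) derived its geometric convergence for matrices from the contraction theorem of Birkhoff (1957), and Chen et al. (2016) treated continuous kernels. Anonymous (2026) follows this route. Cohen & Fausti (2023) give a self-contained proof of Birkhoff's theorem.

**Elementary proofs.** The simplest earlier argument we know differentiates the update along a segment and bounds the total variation between two Gibbs measures (Vialard, 2019; Mérigot & Thibert, 2020). Similar differential arguments appear in He et al. (2026, Lemma H.5) and Cao & Wang (2026). One can instead bound the oscillation of a ratio $Kf/Kh$ (Hopf, 1963; Bauer, 1965). Other proofs use contraction of Markov kernels (Akyildiz et al., 2025) or strong convexity (Carlier, 2022).

**Discounting.** The closest precedent for our idea comes from average-cost control. There, subtracting a common minorizing measure from the transition kernels produces a discounted problem; see Ross (1968) and Kara & Yüksel (2023, Section 2.2.1). That reduction relies on linearity of the expectation. Logarithmic operators such as (4) are usually handled in the oscillation seminorm (Bäuerle et al., 2024).

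The multiplicative form of (5) goes back to Thompson (1963). Chizat et al. (2018) use it for unbalanced transport, where the discount comes from relaxing the marginal constraints. Our normalization obtains a discount while keeping those constraints exact. We have not seen it elsewhere.

Table 1: **Routes to geometric convergence.**

| Proof | Quantity that decays | Main tool |
|---|---|---|
| Chen et al.; Anonymous | Hilbert distance | Birkhoff's theorem |
| Vialard; Mérigot & Thibert | Oscillation seminorm | Differentiation and total variation |
| Akyildiz et al. | Divergences between marginals | Contraction of varying Markov kernels |
| Carlier | Dual objective gap | A priori bounds and strong convexity |
| This note | Supremum norm | Bernoulli's inequality |

## 3 SPIM as a Discounted Iteration

Section 3.1 shows that solving the coupled SOC equations up to constants already gives the bridge. Section 3.2 uses this freedom to normalize the updates. Section 3.3 proves that the normalized updates contract.

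### 3.1 Generalized Schrödinger Bridge from Two Terminal Costs

Call a pair of real-valued measurable terminal costs $(g_0,g_1)$ *self-consistent* if

$$
g_0=-\log\alpha_0-V^{\rightarrow}_{g_1}(0,\cdot),\qquad
g_1=-\log\alpha_1-V^{\leftarrow}_{g_0}(0,\cdot). \tag{6}
$$

These are the equations satisfied by the target values in Anonymous (2026, Proposition 3.1). The next proposition is the classical verification argument (Csiszár, 1975; Chen et al., 2016), a version of which also appears in the SPIM paper.

**Proposition 3.1** (Self-consistency up to constants suffices)**.** *Let $g_0,g_1\in\mathcal C$ satisfy (6) with $\equiv$ in place of $=$. Add a constant to $g_0$ so that*

$$
\mathsf P^\star=e^{-g_0(X_0)-C-g_1(X_T)}\,\mathsf R \tag{7}
$$

*has mass one. Then (6) holds exactly, and $\mathsf P^\star$ is the unique solution of (1).*

*Proof.* By (4), adding the constant preserves the hypothesis. Conditioning on each endpoint gives

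$$
\frac{d\mathsf P^\star_0}{d\mathsf R_0}=e^{-g_0-V^{\rightarrow}_{g_1}(0,\cdot)},\qquad
\frac{d\mathsf P^\star_T}{d\mathsf R_T}=e^{-g_1-V^{\leftarrow}_{g_0}(0,\cdot)}.
$$

These probability densities are proportional to the probability densities $\alpha_0$ and $\alpha_1$, so they equal them. This proves (6) and both endpoint constraints.

The exponent in (7) is bounded. Hence every $\mathsf P$ with endpoint laws $\mu_0,\mu_1$ satisfies

$$
J(\mathsf P)=\mathrm{KL}(\mathsf P\|\mathsf P^\star)-\int g_0\,d\mu_0-\int g_1\,d\mu_1,
$$

with both sides possibly $+\infty$. The right side is minimized exactly at $\mathsf P=\mathsf P^\star$. □

### 3.2 SPIM Updates via Fractional Normalization

Exact sequential SPIM starts from $V_1^0\in\mathcal C$. In round $n\ge0$ it computes

$$
\begin{aligned}
g_1^n&=\widetilde E_1-V_1^n, & V_n^{\rightarrow}&=V^{\rightarrow}_{g_1^n}, & V_0^n&=V_n^{\rightarrow}(0,\cdot),\\
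g_0^n&=\widetilde E_0-V_0^n, & V_n^{\leftarrow}&=V^{\leftarrow}_{g_0^n}, & V_1^{n+1}&=V_n^{\leftarrow}(0,\cdot).
\end{aligned} \tag{8}
$$

We allow each returned or stored value to be shifted by an arbitrary constant. For the analysis, define the normalized boundary value

$$
\boxed{\,S^dg=-\log K^de^{-g}+\varepsilon_d\log\int_{\mathcal X}e^{-g}\,dx\,} \tag{9}
$$

and the two maps $F,G:\mathcal C\to\mathcal C$ given by

$$
Fg=\widetilde E_0-S^{\rightarrow}g,\qquad Gg=\widetilde E_1-S^{\leftarrow}g.
$$

The last term of (9) is constant in space, so $S^dg\equiv V_g^d(0,\cdot)$. Thus $g_0^n\equiv Fg_1^n$ and $g_1^{n+1}\equiv Gg_0^n$. Both maps respect $\equiv$, so induction gives

$$
g_1^n\equiv h_n,\qquad g_0^n\equiv Fh_n,\qquad\text{where } h_n=(G\circ F)^n g_1^0. \tag{10}
$$

### 3.3 Geometric Convergence in the Supremum Norm

**Where the contraction comes from.** The added term in (9) supplies a discount. What must be checked is that it is too small to destroy monotonicity.

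**Lemma 3.2** (Hidden discount)**.** *For $g,h\in\mathcal C$ and either direction $d$,*

$$
\|S^dg-S^dh\|\le(1-\varepsilon_d)\,\|g-h\|.
$$

*Proof.* Drop the index $d$. By (9), $S(g+a)=Sg+(1-\varepsilon)a$, so by (5) it suffices to prove that $S$ is monotone. Let $g\le h$ and put $w=e^{-g}-e^{-h}\ge0$. At every point of $\mathcal X$,

$$
\boxed{\ \frac{Ke^{-g}}{Ke^{-h}}
=1+\frac{Kw}{Ke^{-h}}
\ \ge\ 1+\varepsilon\,\frac{\int w}{\int e^{-h}}
\ \ge\ \left(\frac{\int e^{-g}}{\int e^{-h}}\right)^{\varepsilon}.\ } \tag{11}
$$

The first inequality uses $Kw\ge\underline k\int w$ and $Ke^{-h}\le\overline k\int e^{-h}$. The second is Bernoulli's inequality $1+\varepsilon z\ge(1+z)^\varepsilon$, valid for $z\ge0$ and $0\le\varepsilon\le1$. Taking logarithms gives $Sg\le Sh$. □

For an anchor $x_\dagger\in\mathcal X$, write $\bar V(t,x)=V(t,x)-V(0,x_\dagger)$, where $t$ is the time variable of the direction concerned. The following is Theorem 3.2 of Anonymous (2026), with an explicit rate.

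**Theorem 3.3** (Global convergence)**.** *Let Assumption 1 hold, and put $r=(1-\varepsilon_{\rightarrow})(1-\varepsilon_{\leftarrow})\in(0,1)$. There is a self-consistent pair $g_0^\star,g_1^\star\in\mathcal C$ whose values $V_\star^{\rightarrow}=V^{\rightarrow}_{g_1^\star}$ and $V_\star^{\leftarrow}=V^{\leftarrow}_{g_0^\star}$ have the following properties.*

*(i) For every $V_1^0\in\mathcal C$ there is $A<\infty$ such that, with norms over $[0,T]\times\mathcal X$,*

$$
\|\bar V_n^{\rightarrow}-\bar V_\star^{\rightarrow}\|+\|\bar V_n^{\leftarrow}-\bar V_\star^{\leftarrow}\|\le Ar^n,\qquad n\ge0. \tag{12}
$$

*In particular, all initializations have the same anchored limits.*

*(ii) The potentials $\phi_t=e^{-V_\star^{\rightarrow}(t,\cdot)}$ and $\widehat\phi_t=e^{-V_\star^{\leftarrow}(T-t,\cdot)}$ satisfy $\phi_0\widehat\phi_0=\alpha_0$ and $\phi_T\widehat\phi_T=\alpha_1$. The law $\widehat\phi_0(X_0)\,\phi_T(X_T)\,e^{-C}\,\mathsf R$ is the unique solution of (1).*

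*(iii) The values of every self-consistent pair equal $V_\star^{\rightarrow},V_\star^{\leftarrow}$ up to additive constants.*

**How the theorem follows.** Banach's theorem gives a fixed point of $G\circ F$, and Proposition 3.1 turns it into the bridge. Inequality (5) then extends convergence to all times. Appendix B carries out these three steps.

## 4 Comparison with Earlier Proofs

**Steps removed.** In our notation, the differential proof of Section 2.3 reaches a fixed point in four steps.

1. Interpolate $g_\theta=(1-\theta)h+\theta g$ and differentiate $V_{g_\theta}(0,x)$ under the integral. The derivative is the mean of $g-h$ under the Gibbs measure $p_{\theta,x}(dy)\propto k(x,y)e^{-g_\theta(y)}dy$.
2. Bound the total variation between $p_{\theta,x}$ and $p_{\theta,x'}$, uniformly in $\theta,x,x'$.
3. Convert this into a bound on the difference of two means in terms of the oscillation of $g-h$, and integrate in $\theta$.
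4. Pass to functions modulo constants and use completeness of that space.

Lemma 3.2 replaces the first three steps and makes the fourth unnecessary. It uses the same kernel bounds, but it only has to determine a sign, at one point, for two ordered functions.

The ratio approach also avoids derivatives. However, it must control both the maximum and the minimum of $Kf/Kh$, carry that control through the divisions by the potentials, and then extract a limit modulo scaling. None of these steps occurs here.

**The rate.** The original theorem asserts the existence of some $r<1$, so Theorem 3.3 proves it in full. Birkhoff's theorem does give the SPIM paper a better explicit constant,

$$
\kappa=\prod_d\frac{1-\varepsilon_d}{1+\varepsilon_d},
$$

which our argument does not recover. Since $(1-\varepsilon)^2\le\frac{1-\varepsilon}{1+\varepsilon}\le1-\varepsilon$, we have $r^2\le\kappa\le r$. The loss is at most a factor of two in the exponent.

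## 5 Conclusion

With a suitable choice of additive constants, exact SPIM is a discounted iteration. Bernoulli's inequality shows that this choice preserves monotonicity, and Banach's theorem then applies on the ordinary space of continuous functions. Normalizing one path measure turns the fixed point into the unique optimal bridge.

## A Definitions and Assumptions

**Assumption 1** (Anonymous, 2026)**.**

- **(A1)** *The space $\mathcal X$ is compact and carries a finite measure $dx$ of full support, and $T>0$. Both $\mathsf R$ and its time reversal are Markov diffusions with positive continuous marginal densities.*
- **(A2)** *The running cost is bounded and continuous. For each direction, $K^df(x)=\int k^d(x,y)f(y)\,dy$, where $k^d$ is continuous and $0<\underline k_d\le k^d\le\overline k_d<\infty$.*
- **(A3)** *The functions $\alpha_0,\alpha_1$ are positive and continuous, and $V_1^0\in\mathcal C$.*
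- **(A4)** *For the continuous terminal costs that arise, the SOC value is continuous and is given by (3) or its reverse analogue. Each solver returns this value up to one additive constant.*

The original (A4) also lists well-posedness, Girsanov, and realizability conditions for the controls. We need only the part stated here.

If $f>0$ is integrable, then $K^df$ is positive. It is also continuous, because

$$
|K^df(x)-K^df(x')|\le\sup_y|k^d(x,y)-k^d(x',y)|\int f,
$$

and the supremum tends to zero as $x'\to x$ by continuity and compactness. In particular, $S^d$, $F$ and $G$ map $\mathcal C$ into itself.

## B Proof of Theorem 3.3

### B.1 The normalized iteration has a fixed point

By Lemma 3.2, $F$ and $G$ are Lipschitz with constants $1-\varepsilon_{\rightarrow}$ and $1-\varepsilon_{\leftarrow}$. So $G\circ F$ is an $r$-contraction of $\mathcal C$, and Banach's theorem gives it a unique fixed point $h$. With $D=\|g_1^0-h\|$, the iterates in (10) satisfy

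$$
\|Fh_n-Fh\|\le\|h_n-h\|\le Dr^n,\qquad n\ge0. \tag{13}
$$

### B.2 The fixed point gives the optimal bridge

The pair $(g_0,g_1)=(Fh,h)$ satisfies $g_0=Fg_1$ and $g_1=Gg_0$, so it satisfies (6) up to constants. Proposition 3.1 gives a self-consistent pair $g_0^\star\equiv Fh$, $g_1^\star=h$. Its construction does not involve $V_1^0$.

By (4), $\widehat\phi_0=e^{-g_0^\star}$ and $\phi_T=e^{-g_1^\star}$. The two endpoint products in (ii) therefore follow by exponentiating (6), and the path law in (ii) is (7). This proves (ii).

### B.3 The values converge at all times

Applying (5) with $\beta=1$ to $g\mapsto V_g^d$ gives $\|V_g^d-V_{g'}^d\|\le\|g-g'\|$. Hence

$$
\|\bar V_g^d-\bar V_{g'}^d\|\le2\,\|g-g'\|.
$$

An anchored value does not change when a constant is added to the terminal cost or to the value. By (10) and (13),

$$
\|\bar V_n^{\rightarrow}-\bar V_\star^{\rightarrow}\|+\|\bar V_n^{\leftarrow}-\bar V_\star^{\leftarrow}\|
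\le2\|h_n-h\|+2\|Fh_n-Fh\|\le4Dr^n.
$$

This proves (i) with $A=4D$.

Finally, let $(g_0,g_1)$ be any self-consistent pair. Both boundary values in (6) are finite, so the lower kernel bounds make $e^{-g_0}$ and $e^{-g_1}$ integrable. By Appendix A the boundary values are continuous, and hence so are $g_0$ and $g_1$. Start SPIM from $V_1^0=V^{\leftarrow}_{g_0}(0,\cdot)$. Then (6) and (8) give $g_i^n\equiv g_i$ for all $n$, so the anchored values do not depend on $n$. Letting $n\to\infty$ in (12) proves (iii). □
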